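# Optimal Rates for Unclipped Adam under Heavy-Tailed Noise, and the Role of Warm-Up

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that Adam, with bias correction and without clipping, attains the optimal sample complexity when the gradient noise has only a bounded $p$-th moment, for every $p\in(1,2]$. On smooth or weakly convex objectives, vector-form Adam with a short learning-rate warm-up reaches an $\epsilon$-stationary point in $O(\epsilon^{-(3p-2)/(p-1)})$ single-sample steps, with high probability. The numerical stabilizer can be arbitrarily small. On general nonsmooth Lipschitz objectives, both vector-form and coordinate-wise Adam reach a $(\rho,\epsilon)$-stationary point with the optimal $O(\epsilon^{-p/(p-1)-3/2})$ samples, using random scaling, mini-batches and a fixed stabilizer. Two lower bounds complement these results. With single samples, a fixed stabilizer and a constant learning rate, the exact complexity exponent of vector-form Adam on smooth objectives is $\max\{\frac{3p-2}{p-1},\frac{p+2}{2p-2}\}$, so warm-up is necessary when $p<6/5$. SGD needs $\Omega(\epsilon^{-2p/(p-1)})$ steps under every step-size rule that does not see the current gradient.

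## 1 Introduction

Heavy-tailed gradient noise is a leading explanation for the advantage of Adam [Kingma and Ba, 2015] over SGD [Zhang et al., 2020]. The usual model bounds only the $p$-th moment of the noise, for some $p\in(1,2]$. In this model the optimal sample complexities are
$$
\epsilon^{-\frac{3p-2}{p-1}}\ \ \text{(smooth objectives)},\qquad \epsilon^{-\frac{p}{p-1}-\frac32}\ \ \text{(Lipschitz objectives, $(\rho,\epsilon)$-stationarity)}. \tag{1}
$$
They are attained by methods that explicitly clip, normalize or constrain their updates.

Recent analyses suggest that Adam falls short of (1). Pang [2026] studies the vector form of Adam on Lipschitz objectives and obtains the exponent $\frac{5p}{3p-4}+\frac32$, for $p>4/3$ only. That paper reaches the optimal exponent after clipping the increments. Liu [2026b] obtains the same suboptimal exponent for coordinate-wise Adam. On smooth objectives, Jin et al. [2026] prove that Adam with $\beta_2=1-1/T$ has a suboptimal average squared gradient for every $p<2$, and that this average need not tend to zero for $p\le6/5$. Pang [2026] ends by asking, in effect:

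*Is explicit norm control necessary, or can the Adam update reach the optimal heavy-tailed rates without it?*

We show that it is not necessary. Put $N=1/(1-\beta_2)$. An outlier can shrink Adam's effective step size $\gamma_t$ by any factor, but after the first $N$ steps, $\gamma_t$ can grow only by a factor $1+O(1/N)$ per step. Its total decrease is therefore at most a start-up term plus $O(1/N)\sum_t\gamma_t$. We charge the bias of Adam's normalization to this decrease. When $N$ is the number of samples needed to estimate one gradient, the charge is $O(\epsilon^2)$ per unit of $\sum_t\gamma_t$. Warm-up removes the start-up term.

**Our contributions.**

- **Optimal rate with an arbitrarily small stabilizer.** For every $p\in(1,2]$ and every fixed $\beta_1$, single-sample vector-form Adam with warm-up attains the first rate in (1) with high probability (Theorem 5.1). This covers smooth objectives with unbounded gradients and nonsmooth weakly convex objectives.
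- **Optimal rate on Lipschitz objectives.** On the full class studied by Pang [2026], both forms of Adam attain the second rate in (1), using mini-batches and a fixed stabilizer (Theorem 5.4 and Corollary 5.5).
- **Necessity of warm-up.** With single samples, a fixed stabilizer and a constant learning rate, Adam misses the first rate for $p<6/5$ and the second for $p<5/4$. This holds for all $\beta_1\le\beta_2$ and every output in the convex hull of the iterates (Theorem 6.1). The threshold $6/5$ is sharp for the vector form.
- **Separation from SGD.** One choice of Adam's parameters, depending only on $T$, is polynomially faster than optimally tuned SGD for every $p<2$ (Corollary 5.2 and Theorem 6.2).

To our knowledge, these are the first optimal guarantees under infinite variance for unclipped Adam with a fixed stabilizer.

## 2 Related Work

**Heavy-tailed smooth optimization.** Clipped SGD [Zhang et al., 2020; Nguyen et al., 2023] and normalized SGD [Liu and Zhou, 2025; Hübler et al., 2025] attain the first rate in (1). Fatkhullin et al. [2025] show that SGD has complexity $\Theta(\epsilon^{-2p/(p-1)})$ over deterministic non-increasing schedules. Theorem 6.2 extends their fixed-confidence lower bound to warm-up and to history-dependent step sizes.

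**Adaptive methods under heavy tails.** Chezhegov et al. [2025] prove poor confidence dependence for Adam with $\beta_2=1-1/T$ and repair it by clipping. AdaGrad is analyzed by Liu [2026a] and Jiang [2027]. Adam is also studied by Oowada and Iiduka [2026], and with coordinate-dependent stabilizers by Kim and Fan [2026]. Yu et al. [2026] prove a weighted stationarity bound and point out that the weights can collapse after an outlier. The lower bounds of Jin et al. [2026] do not conflict with Theorem 5.1, which uses $N\ll T$ and does not weight the iterates uniformly. Their hard instances also use uphill motion and staircases, as ours do.

**Online-to-nonconvex conversion.** This framework is due to Cutkosky et al. [2023] and Zhang and Cutkosky [2024], and Liu [2025] treats heavy tails within it. Under bounded variance it gives optimal rates for Adam with clipped increments [Ahn and Cutkosky, 2024] and for a modified clip-free variant [Xie et al., 2026].

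**Techniques we borrow.** Sampling iterates according to their step sizes goes back to Ghadimi and Lan [2013]. Telescoping the step-size differences appears in Wang et al. [2023], and the logarithmic bound on squared steps in Défossez et al. [2022]. Zaheer et al. [2018] combine large batches with a fixed stabilizer. Ma and Yarats [2021] recommend a warm-up of length proportional to $1/(1-\beta_2)$.

## 3 Preliminaries

Norms are Euclidean. The objective $F:\mathbb R^d\to\mathbb R$ satisfies $F(x_1)-\inf F\le\Delta$.

**Assumption 3.1 (Noise).** The oracle returns $g_t=\mu_t+\xi_t$, where $\mu_t$ is a gradient or subgradient of $F$ at $x_t$. Both $x_t$ and $\mu_t$ are measurable with respect to the history $\mathcal F_{t-1}$. For some $p\in(1,2]$,
$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\|\xi_t\|^p\mid\mathcal F_{t-1}]\le\sigma^p .$$

**Assumption 3.2 (Smooth or weakly convex objective).** One of the following holds.

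- (a) $\nabla F$ is $L$-Lipschitz. We then put $\Phi=F$ and $G=0$.
- (b) $F$ is $G$-Lipschitz and $F+\frac L4\|\cdot\|^2$ is convex. We then put $\Phi(x)=\min_y\{F(y)+\frac L2\|y-x\|^2\}$.

In case (b), the minimizer $\hat x$ satisfies $\nabla\Phi(x)=L(x-\hat x)\in\partial F(\hat x)$, and $\|\nabla\Phi(x)\|$ is the standard stationarity measure [Davis and Drusvyatskiy, 2019]. In both cases $\nabla\Phi$ is $L$-Lipschitz, $\Phi(x_1)-\inf\Phi\le\Delta$, and $h_t:=\nabla\Phi(x_t)$ satisfies
$$\langle h_t,\mu_t\rangle\ge\tfrac12\|h_t\|^2,\qquad \|\mu_t\|\le G+\|h_t\|. \tag{2}$$
For (b), smoothness holds because $\Phi+\frac L2\|\cdot\|^2$ is convex and $\Phi-\frac L2\|\cdot\|^2$ is concave. The first inequality in (2) follows from $\langle\mu_t-h_t,x_t-\hat x_t\rangle\ge-\frac L2\|x_t-\hat x_t\|^2$.

**Assumption 3.3 (Lipschitz objective).** $F$ is differentiable and $\|\nabla F\|\le G$.

**Definition 3.4** [Zhang and Cutkosky, 2024]. A point $x$ is $(\rho,\epsilon)$-stationary if
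$$\|\nabla F(x)\|^{[\rho]}:=\inf_{y:\ \mathbb Ey=x}\big\{\|\mathbb E\nabla F(y)\|+\rho\,\mathbb E\|y-x\|^2\big\}\le\epsilon,$$
where the infimum is over random vectors $y$.

We use two known facts. Martingale differences in $\mathbb R^d$ satisfy the von Bahr–Esseen inequality [von Bahr and Esseen, 1965; Pinelis, 2015]:
$$\mathbb E\Big\|\sum_j\zeta_j\Big\|^p\le2\sum_j\mathbb E\|\zeta_j\|^p. \tag{3}$$
In particular, a mini-batch of size $b$ replaces $\sigma$ by $2\sigma b^{1/p-1}$. Next, under Assumption 3.3 and for $\kappa\sim\mathrm{Exp}(1)$ [Zhang and Cutkosky, 2024, Lemma 3.1],
$$\mathbb E[F(x+\kappa z)-F(x)]=\mathbb E\langle\nabla F(x+\kappa z),z\rangle. \tag{4}$$

**Remark 3.5 (Meaning of "optimal").** On $L$-smooth objectives, zero-respecting algorithms, which include Adam, need $\Omega(L\Delta\epsilon^{-2}(\sigma/\epsilon)^{p/(p-1)})$ samples [Zhang et al., 2020; Liu and Zhou, 2025]. The hard instances are $O(\sqrt{L\Delta})$-Lipschitz. For $L=\sqrt{\rho\epsilon}$, a $(\rho,\epsilon)$-stationary point has gradient norm at most $2\epsilon$. This gives the lower bound $\Omega(\Delta\rho^{1/2}\epsilon^{-3/2}(\sigma/\epsilon)^{p/(p-1)})$ under Assumption 3.3, for small $\epsilon$.

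## 4 Algorithm: Adam

Split the coordinates into $k$ blocks, indexed by $i$. The *vector form* has $k=1$, and the usual *coordinate-wise form* has $k=d$.

> **Algorithm 1 (Adam).** Input: $x_1$, parameters $\beta_1,\beta_2$, learning rates $\eta_t$, stabilizer $\lambda>0$. Set $m_0=0$ and $v_{0,i}=0$. For $t=1,2,\dots$:
> $$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_{t,i}=\beta_2v_{t-1,i}+(1-\beta_2)\|g_{t,i}\|^2,$$
> $$\gamma_{t,i}=\frac{\eta_t}{(1-\beta_1^t)\big(\sqrt{v_{t,i}/(1-\beta_2^t)}+\lambda\big)},\qquad z_{t,i}=-\gamma_{t,i}m_{t,i},\qquad x_{t+1}=x_t+\kappa_tz_t .$$
> By default $\kappa_t=1$. Under *random scaling*, the $\kappa_t$ are fresh $\mathrm{Exp}(1)$ variables.

**Notation.** Write $K=1/(1-\beta_1)$ and $N=1/(1-\beta_2)$. In this section and in Section 5.1 we take $k=1$, $\kappa_t=1$, $N\ge4K$, and the geometric warm-up
$$\eta_t=\min\{\eta,\ \eta_1\beta_2^{-(t-1)/2}\},\qquad 0<\eta_1\le\eta. \tag{5}$$
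The choice $\eta_1=\eta$ is a constant learning rate. Let $\pi_t\ge\gamma_t$ be the value that $\gamma_t$ would take if $g_t$ were $0$. It is $\mathcal F_{t-1}$-measurable. Define
$$U_n=\pi_1+\sum_{t<n}(\pi_{t+1}-\gamma_t)_+,\qquad Q_n=\sum_{t\le n}\gamma_t^2\|g_t\|^2 .$$
Thus $U_n$ is the total increase of the sequence $0,\pi_1,\gamma_1,\dots,\pi_n,\gamma_n$. Each term of that sequence is at most $U_n$, and its total variation is at most $2U_n$.

**Organization.** The next three propositions control the effective step size, the noise in the denominator, and the momentum. Their proofs are in Appendix A.

**Proposition 4.1 (Effective step size).** Let $\Lambda_j=\beta_2^{-j}\sqrt{j+1}$. On every sample path:

- (a) $\gamma_{t+j}\le\Lambda_j\gamma_t$ for $j\ge0$, and $\sum_{j\ge0}\beta_1^j\Lambda_j^2\le4K^2$;
- (b) $U_n\le\frac3N\sum_{t<n}\gamma_t+3K\eta_1\log(eN)/\lambda$;
- (c) $\gamma_t\|g_t\|\le K\eta\sqrt N$ and $Q_n\le K^2\eta^2\big(2n+N\log(1+v_n/\lambda^2)\big)$.

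**Proposition 4.2 (Noise in the denominator).** Suppose Assumption 3.1 holds. Let $S>0$ satisfy $S\ge\sigma N^{1/p-1/2}$, let $u\ge1$, and let $T\ge64Nu$. Put
$$\nu_t=\frac{1}{(64S)^2N}\sum_{j\le t}\beta_2^{t-j}\|\xi_j\|^2 .$$
With probability at least $1-e^{-u}$, we have $\log(1+\nu_t)\le T/(16N)$ for all $t\le T$, and $\nu_t\ge1$ for at most $T/4$ of the indices $t\le T$.

**Proposition 4.3 (Descent with momentum).** Suppose Assumption 3.2 holds. For every sample path and every $n$, there are weights $w_1,\dots,w_n$ such that
$$\gamma_t/K\le w_t\le4K\gamma_t,\qquad\sum_{t\le n}|w_t-\pi_t|\le2KU_n,$$
$$\frac{\|h_{n+1}\|^2}{4L}+\sum_{t\le n}w_t\langle h_t,g_t\rangle\le\Delta+18K^3LQ_n .$$

## 5 Optimization Guarantees

### 5.1 Single samples and an arbitrarily small stabilizer

**Theorem 5.1.** Suppose Assumptions 3.1 and 3.2 hold. There is a constant $C$, depending only on $\beta_1$, with the following property. For $\epsilon>0$ and $u\ge1$, put
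$$N_\epsilon=1+\frac{G^2+L\Delta}{\epsilon^2}+\Big(\frac\sigma\epsilon\Big)^{\frac p{p-1}},\qquad S=G+\sqrt{L\Delta}+\lambda+\sigma N^{\frac1p-\frac12}.$$
Run vector-form Adam with the schedule (5), where

- (i) $N\ge CuN_\epsilon$;
- (ii) $\eta=\sqrt{\Delta/(LT)}$ and $\eta_1\le\lambda\Delta/(K\epsilon^2N\log(eN))$;
- (iii) $T\ge CL\Delta S^2\epsilon^{-4}+CN\big(u^2+\log(S/\lambda)+\log(\eta/\eta_1)\big)$.

Let $\tau$ be the first time at which $\sum_{t\le\tau}\gamma_t\ge\Delta/\epsilon^2$. With probability at least $1-2e^{-u}$, we have $\tau\le T$ and
$$\min_{t\le T}\|\nabla\Phi(x_t)\|^2\le\frac{\sum_{t\le\tau}\gamma_t\|\nabla\Phi(x_t)\|^2}{\sum_{t\le\tau}\gamma_t}\le C\epsilon^2 .$$

*Proof.* Set
$$c=480K,\quad C_1=3+54K^5+c^2,\quad H^2=4C_1L\Delta,\quad M=c^2\big(H^2+\epsilon^2(\sigma/\epsilon)^{\frac p{p-1}}\big),$$
and put $W=\Delta/\epsilon^2$ and $U=6W/N$. We take $C$ large in terms of $K$. Let $n$ be the smallest of $\tau$, $T$ and the first $t$ with $\|h_{t+1}\|>H$. This is a stopping time. Since $\|h_1\|^2\le2L\Delta$, we have $\|h_t\|\le H$ for all $t\le n$. Proposition 4.1(b) and condition (ii) give
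$$\max_{t\le n}\pi_t\le U_n\le U,\qquad\sum_{t\le n}\pi_t\le W+U\le3W. \tag{6}$$

**Part 1. Passing to predictable weights.** For $t\le n$, define
$$X_t=\langle h_t,g_t\rangle-\tfrac14\|h_t\|^2,\qquad Y_t=\tfrac14\|h_t\|^2+\langle h_t,\xi_t\rangle .$$
By (2), $X_t\ge Y_t$. Let $[y]$ be the projection of $y$ onto $[-M,M]$, and let $r(y)=\min\{|y|,y^2/M\}$. This truncation is used only in the analysis.

We have $X_t\ge[Y_t]-(-X_t-M)_+$. The last term is at most $r(Y_t)$. It is also at most $H\|g_t\|$, because $M\ge H^2$. Take the weights of Proposition 4.3. By Proposition 4.1(c),
$$w_t(-X_t-M)_+\le J_t:=4K\min\{\pi_tr(Y_t),\ KH\eta\sqrt N\}.$$
Put $D_t=J_t-\pi_t[Y_t]$. Replacing $w_t[Y_t]$ by $\pi_t[Y_t]$ costs at most $M|w_t-\pi_t|$, so
$$\sum_{t\le n}w_tX_t\ge-2KUM-\sum_{t\le n}D_t. \tag{7}$$

**Part 2. Concentration.** Define $\theta$ by $1/\theta=UM+4K^2H\eta\sqrt N$. For $t\le n$, (6) gives $|\theta D_t|\le1$ and
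$$\theta D_t^2\le2J_t+2\pi_t[Y_t]^2/M\le2J_t+2\pi_tr(Y_t).$$
Since $-[y]\le-y+r(y)$, it follows that
$$D_t+\theta D_t^2\le\pi_t\big(15K\,r(Y_t)-Y_t\big).$$

Write $a=\|h_t\|$. We have $r(y+y')\le4r(y)+4r(y')$ and $r(a^2/4)\le a^2/c$. Also $r(y)\le|y|^pM^{1-p}$, so
$$\mathbb E[r(\langle h_t,\xi_t\rangle)\mid\mathcal F_{t-1}]\le a^p\sigma^pM^{1-p}\le c^{-p}a^p(c\epsilon)^{2-p}\le a^2/c+c\epsilon^2 .$$
On the event $\{t\le n\}\in\mathcal F_{t-1}$, we therefore have
$$\mathbb E[D_t+\theta D_t^2\mid\mathcal F_{t-1}]\le\pi_t\big(60K(2a^2/c+c\epsilon^2)-a^2/4\big)=c^2\epsilon^2\pi_t/8 .$$
Because $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp\big(\theta\sum_{t\le j\wedge n}(D_t-c^2\epsilon^2\pi_t/8)\big)$ is a supermartingale in $j$. By Markov's inequality and (6), with probability at least $1-e^{-u}$,
$$\sum_{t\le n}D_t\le c^2\Delta+u/\theta. \tag{8}$$
From now on we work on the event where both (8) and the conclusion of Proposition 4.2 hold.

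**Part 3. The weighted gradient bound.** By (2), for $t\le n$,
$$v_t\le2(G+H)^2+2(64S)^2\nu_t\le C_2S^2(1+\nu_t), \tag{9}$$
where $C_2\ge1$ depends only on $K$. Proposition 4.2 and (iii) then give $\log(1+v_n/\lambda^2)\le T/N$. Hence $Q_n\le3K^2\Delta/L$ by Proposition 4.1(c). Combining Proposition 4.3 with (7) and (8),
$$\frac{\|h_{n+1}\|^2}{4L}+\frac1{4K}\sum_{t\le n}\gamma_t\|h_t\|^2\le(1+54K^5+c^2)\Delta+(2K+u)UM+4K^2uH\eta\sqrt N .$$
The last two terms are at most $72KC_1c^2\Delta\,uN_\epsilon/N$ and $8K^2\sqrt{C_1}\,\Delta\,u\sqrt{N/T}$. By (i) and (iii), each is at most $\Delta$. So the right side is at most $C_1\Delta$.

It follows that $\|h_{n+1}\|\le H$, and hence $n=\min\{\tau,T\}$. It also follows that $\sum_{t\le n}\gamma_t\|h_t\|^2\le4KC_1\epsilon^2W$.

**Part 4. The bound $\tau\le T$.** Suppose $\tau>T$, so that $n=T$. By (iii), every $t>T/2$ has $\eta_t=\eta$ and $1-\beta_2^t\ge\frac12$. At least $T/4$ of the indices in $(T/2,T]$ have $\nu_t<1$. For these, (9) gives $\gamma_t\ge\eta/(3\sqrt{C_2}S)$. Thus
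$$\sum_{t\le T}\gamma_t\ge\frac{\sqrt{\Delta T/L}}{12\sqrt{C_2}\,S}\ge W$$
by (iii), a contradiction. So $n=\tau$, and Part 3 completes the proof. ∎

**Discussion of rates.** Take $u=\log(2/\delta)$, $N=CuN_\epsilon$ and the largest admissible $\eta_1$. Since $\sigma\le\epsilon N_\epsilon^{1-1/p}$, condition (iii) holds with
$$T=O\Big(\frac{L\Delta}{\epsilon^2}\Big(N_\epsilon\log^{\frac2p-1}\frac2\delta+\frac{\lambda^2}{\epsilon^2}\Big)\Big)+\widetilde O(N_\epsilon).$$
For $p<2$ and fixed $\delta$, the leading term is $L\Delta\sigma^{p/(p-1)}\epsilon^{-(3p-2)/(p-1)}$. It matches Remark 3.5 in $L$, $\Delta$, $\sigma$ and $\epsilon$. For $p=2$ the order $\epsilon^{-4}$ is optimal.

A small stabilizer costs only a factor $\log(1/\lambda)$ in the lower-order term, and warm-up occupies a fraction $\widetilde O(\epsilon^2)$ of the run. The weighted average in the theorem is realized, without further gradient evaluations, by outputting $x_t$ for $t\le\min\{\tau,T\}$ with probability proportional to $\gamma_t$.

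In the next two corollaries, $F$ is smooth, and $\beta_1,\lambda,\delta$ and the problem constants are fixed. The proofs are in Appendix B.

**Corollary 5.2 (No tuning).** Take $\beta_2=1-T^{-2/3}$, $\eta=T^{-1/2}$ and $\eta_1=1/T$. For every $p\in(1,2]$ and all large $T$, with probability at least $1-\delta$,
$$\min_{t\le T}\|\nabla F(x_t)\|=O\Big(T^{-\min\{\frac{2(p-1)}{3p},\ \frac{5p-4}{12p}\}}\Big).$$

This exponent is optimal at $p=4/3$ and $p=2$. For every $p<2$ it exceeds the exponent $\frac{p-1}{2p}$ of optimally tuned SGD.

**Corollary 5.3 (No warm-up).** With a suitable constant learning rate and a suitable $\beta_2$, with probability at least $1-\delta$, Adam visits a point with $\|\nabla F\|\le\epsilon$ within
$$O\Big(\epsilon^{-\frac{3p-2}{p-1}}+\epsilon^{-\frac{p+2}{2p-2}}\log\tfrac1\epsilon\Big)\ \text{steps.}$$

### 5.2 General Lipschitz objectives

We now allow any number $k$ of blocks. As in Pang [2026], we use random scaling and output an exponential average of the iterates. For $\beta=\beta_1=\beta_2$, put $\omega_t=1-\beta^t$ and $\bar x_t=\frac{1-\beta}{\omega_t}\sum_{j\le t}\beta^{t-j}x_j$.

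**Theorem 5.4.** Suppose Assumptions 3.1 and 3.3 hold. Run Algorithm 1 with random scaling, $\beta_1=\beta_2=1-1/N$, $N\ge2$ and a constant learning rate $\eta$. Let $S\ge G+\lambda+\sigma N^{1/p-1/2}$ and $\chi=\max\{S/\lambda,\sqrt k\}$. Assume
$$N\ge\frac{\chi S^2}{\epsilon^2},\qquad T\ge N\max\big\{\sqrt{\chi\rho}\,\Delta\epsilon^{-3/2},\ 2\log(eN)\big\},\qquad\eta=\frac{S\Delta}{\epsilon^2T}.$$
If $\tau$ is an independent uniform integer in $(T/2,T]$, then $\mathbb E\|\nabla F(\bar x_\tau)\|^{[\rho]}\le C\epsilon$ for a universal constant $C$.

*Proof.* Put $\alpha=1/N$. Let $\Gamma_t$ be the diagonal matrix equal to $\gamma_{t,i}=\eta/(\sqrt{\omega_tv_{t,i}}+\lambda\omega_t)$ on block $i$, and let $\Psi_t=\langle m_t,\Gamma_tm_t\rangle$. Jensen's inequality gives $\|z_{t,i}\|\le\eta$, so $\Psi_t$ is integrable.

For $t\ge2$, let $c_t=\sqrt{\beta\omega_{t-1}/\omega_t}=\sqrt{1-\alpha/\omega_t}\ge\frac12$. From $v_{t,i}\ge\beta v_{t-1,i}$ and $v_{t,i}\ge\alpha\|g_{t,i}\|^2$ we get
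$$\beta\Gamma_t\preceq c_t\Gamma_{t-1},\qquad\Gamma_t\preceq\frac{\eta}{\lambda\omega_t}I,\qquad\langle g_t,\Gamma_tg_t\rangle\le\eta\sqrt{kN/\omega_t}\,\|g_t\|. \tag{10}$$
The last two bounds also hold for $t=1$.

**Part 1. One step.** Fix $t\ge2$. Put $\bar\gamma=\eta/(\lambda\omega_{t-1})$ and $A=\{\|\xi_t\|>S\sqrt N\}$. Off $A$, apply the first bound in (10) and then expand $m_t=\beta m_{t-1}+\alpha g_t$. On $A$, expand first, use Cauchy–Schwarz on the cross term, and use the third bound in (10) on the term quadratic in $g_t$. Together these give
$$
\begin{aligned}
\Psi_t/c_t\le{}&\beta\Psi_{t-1}-2\alpha\langle g_t,z_{t-1}\rangle+2\alpha^2\bar\gamma\|g_t\|^2\mathbf 1_{A^c}\\
&+\Big(4\alpha\sqrt{\bar\gamma\Psi_{t-1}}+2\alpha^2\eta\sqrt{kN}/\omega_{t-1}\Big)\|g_t\|\mathbf 1_A .
\end{aligned}
$$
Since $\sigma^p\le S^pN^{p/2-1}$ and $G\le S$,
$$\mathbb E[\|g_t\|^2\mathbf 1_{A^c}\mid\mathcal F_{t-1}]\le4S^2,\qquad\mathbb E[\|g_t\|\mathbf 1_A\mid\mathcal F_{t-1}]\le2S\sqrt\alpha .$$
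Now use $8\alpha^{3/2}S\sqrt{\bar\gamma\Psi_{t-1}}\le\alpha\Psi_{t-1}+16\alpha^2\bar\gamma S^2$, the bound $1/c_t\ge1+\alpha/(2\omega_t)$, and (4). We obtain
$$\Big(1+\frac\alpha{2\omega_t}\Big)\mathbb E\Psi_t\le\mathbb E\Psi_{t-1}+2\alpha\,\mathbb E[F(x_{t-1})-F(x_t)]+\frac{28\alpha^2\eta\chi S}{\omega_{t-1}} .$$

**Part 2. Summation.** By (10), $\mathbb E\Psi_1\le\alpha\eta\chi S$. Also $\sum_{t\le T}1/\omega_t\le T+N\log(eT)\le2T$. Summing Part 1 gives
$$\mathcal E:=\sum_{t\le T}\frac{\mathbb E\Psi_t}{\omega_t}\le4\Delta+3\eta\chi S+\frac{112\,\eta\chi ST}N\le120\Delta .$$

**Part 3. Stationarity.** In Definition 3.4, let $y_t$ equal $x_j$ with probability $\alpha\beta^{t-j}/\omega_t$, so that its mean is $\bar x_t$. For $t>T/2$ we have $\omega_t\ge\frac12$.

Let $v_t=\sum_iv_{t,i}$. The triangle inequality and subadditivity of $y^{p/2}$ give
$$\mathbb E\sqrt{v_t}\le G+\sigma\Big(\sum_{j\ge0}(\alpha\beta^j)^{p/2}\Big)^{1/p}\le G+2\sigma N^{1/p-1/2}.$$
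Since $\|m_t\|^2\le\Psi_t(\sqrt{v_t}+\lambda)/\eta$, Cauchy–Schwarz yields
$$\mathbb E\|m_\tau\|\le\sqrt{4\mathcal ES/(\eta T)}\le22\epsilon .$$
By (3), $\mathbb E\|\alpha\sum_{j\le t}\beta^{t-j}\xi_j\|\le2\sigma N^{1/p-1}\le2\epsilon$. Hence $\mathbb E\|\mathbb E_y\nabla F(y_\tau)\|\le48\epsilon$.

For the variance term and $t>T/2$,
$$\mathbb E_y\|y_t-\bar x_t\|^2\le\mathbb E_y\|y_t-x_t\|^2\le2\alpha\sum_{l=1}^{t-1}l\beta^l\sum_{j=t-l}^{t-1}\kappa_j^2\|z_j\|^2 .$$
Sum over $t$, and use $\sum_ll^2\beta^l\le2N^3$, $\mathbb E\kappa_j^2=2$ and $\|z_j\|^2\le\eta\Psi_j/(\lambda\omega_j)$. This gives
$$\rho\,\mathbb E\|y_\tau-\bar x_\tau\|^2\le\frac{16\rho N^2\eta\,\mathcal E}{\lambda T}\le\frac{1920\,\rho\chi N^2\Delta^2}{\epsilon^2T^2}\le1920\,\epsilon .\qquad∎$$

**Corollary 5.5.** Let $\epsilon\le G$. The guarantee of Theorem 5.4 can be achieved in either of two ways.

(a) *Fixed stabilizer.* For any $\lambda\in(0,G]$ and any $k$, put $\chi=\max\{3G/\lambda,\sqrt k\}$ and $N=9\chi G^2/\epsilon^2$. With suitable mini-batches, the total number of samples is
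$$O\Big(\Big[\frac{\chi G^2}{\epsilon^2}+\Big(\frac{6\sqrt\chi\,\sigma}\epsilon\Big)^{\frac p{p-1}}\Big]\Big[\frac{\sqrt{\chi\rho}\,\Delta}{\epsilon^{3/2}}+\log N\Big]\Big).$$

(b) *Single samples.* For $k=1$, $N=(6G/\epsilon)^2+(6\sigma/\epsilon)^{p/(p-1)}$ and $\lambda=\epsilon\sqrt N/6$, the number of steps is $O\big(N(\Delta\rho^{1/2}\epsilon^{-3/2}+\log N)\big)$.

The proof is in Appendix B.

**Discussion of rates.** Both bounds have the optimal exponent $\frac p{p-1}+\frac32$ for all $p\in(1,2]$. The previous exponent for unclipped Adam was $\frac{5p}{3p-4}+\frac32$, for $p>4/3$. At $p=3/2$, for example, the exponent falls from $16.5$ to $4.5$. For coordinate-wise Adam with $\lambda\le G/\sqrt d$, bound (a) contains no explicit dimension factor. Unlike Theorem 5.1, it is polynomial in $1/\lambda$.

## 6 Lower Bounds

The first result concerns single-sample Adam in dimension one, where its two forms coincide. Both proofs are in Appendix C.

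**Theorem 6.1 (Warm-up is necessary).** Suppose $4\epsilon^2\le L\Delta$ and $q:=(8\epsilon/\sigma)^{p/(p-1)}\le1/400$. There are a convex, $L$-smooth, $2\epsilon$-Lipschitz $F:\mathbb R\to\mathbb R$ with initial gap at most $\Delta$, and i.i.d. additive noise satisfying Assumption 3.1, with the following property. Run Algorithm 1, with or without random scaling, with any $\beta_2\in(0,1)$, any $\beta_1\in[0,\beta_2]$ and any deterministic schedule satisfying $\eta_1\le\eta_t\le\eta$. If
$$T\le\frac1{400}\cdot\frac{\eta_1}\eta\cdot\frac\epsilon{\epsilon+\lambda}\cdot q^{-3/2},$$
then with probability at least $7/10$, every $x$ in the convex hull of $x_1,\dots,x_T$ has $F'(x)=2\epsilon$ and $\|\nabla F(x)\|^{[\rho]}\ge2\epsilon$ for all $\rho\ge32\epsilon^3/\Delta^2$.

For a constant learning rate and fixed $\lambda$, this lower bound is $\Omega(\epsilon^{-(p+2)/(2p-2)})$. Together with Remark 3.5, it shows that Corollary 5.3 is tight up to its logarithm. It exceeds the first rate in (1) exactly when $p<6/5$, and the second exactly when $p<5/4$. For $p<6/5$, a nondecreasing schedule can be optimal on smooth objectives only if $\eta_1/\eta=O(\epsilon^{(6-5p)/(2p-2)})$.

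**Theorem 6.2 (SGD with any predictable step sizes).** Let $\epsilon\le\sqrt{L\Delta}/56$. Consider $x_{t+1}=x_t-\gamma_tg_t$, where $\gamma_t\ge0$ is $\mathcal F_{t-1}$-measurable. Suppose
$$T\le\Big(\frac{\sigma\sqrt{L\Delta}}{111\,\epsilon^2}\Big)^{\frac p{p-1}} .$$
There are an $L$-smooth $F:\mathbb R^2\to\mathbb R$ with initial gap at most $\Delta$, and an oracle satisfying Assumption 3.1, such that $\min_{t\le T}\|\nabla F(x_t)\|>\epsilon$ with probability at least $9/10$.

Adam with $\beta_1=0$ has exactly this form, except that its $\gamma_t$ depends on $g_t$. That dependence is usually treated as a source of bias. Theorems 5.1 and 6.2 show that, without momentum, it is also what makes the optimal rate possible.

## 7 Conclusion and Discussion

Adam attains the optimal heavy-tailed sample complexity for every $p\in(1,2]$ without clipping. On smooth and weakly convex objectives, the vector form does so with single samples and an arbitrarily small stabilizer, given warm-up. On general Lipschitz objectives, both forms do so with mini-batches and a fixed stabilizer. Theorem 6.1 shows that, for $p$ near $1$, one cannot keep single samples, a fixed stabilizer and a constant learning rate all at once.

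**On the choice of $\beta_2$.** In every optimal tuning above, the second-moment average spans about $(\sigma/\epsilon)^{p/(p-1)}$ samples when noise dominates. This is the cost of one accurate gradient estimate, and it is much shorter than the memory of the classical choice $\beta_2=1-1/T$.

**What remains open.** For general Lipschitz objectives, we have not determined the complexity of single-sample Adam with a fixed stabilizer. We also do not know whether the polynomial dependence on $1/\lambda$ in Corollary 5.5(a) is necessary. Theorem 5.1 is proved only for the vector form.

## A Missing Proofs of Section 4

**Proof of Proposition 4.1.** For $j\ge1$ we have $\beta_2v_{t+j-1}\ge\beta_2^jv_t$ and $\eta_{t+j}\le\beta_2^{-j/2}\eta_t$. The factor $1-\beta_1^t$ is nondecreasing in $t$. Therefore
$$\frac{\pi_{t+j}}{\gamma_t}\le\beta_2^{-j}\sqrt{\frac{1-\beta_2^{t+j}}{1-\beta_2^t}}\le\beta_2^{-j}\sqrt{1+j/t}. \tag{11}$$

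(a) The first claim follows from (11). Since $N\ge4K$, we have $\beta_2^4\ge\beta_1$. So the series is at most $\sum_j(j+1)\beta_1^{j/2}=(1-\sqrt{\beta_1})^{-2}\le4K^2$.

(b) With $j=1$, (11) gives $\pi_{t+1}-\gamma_t\le(2/N+1/t)\gamma_t$. For $t>N$, use $1/t<1/N$. For $t\le N$, we have $\eta_t\le2\eta_1$ and hence $\gamma_t\le2K\eta_1/\lambda$. Finally, $\pi_1=K\eta_1/\lambda$ and $\sum_{t\le N}1/t\le\log(eN)$.

(c) We have $\gamma_t^2\le K^2\eta^2/(v_t+\lambda^2)$ and $\|g_t\|^2\le Nv_t$, which gives the first claim. For the second, sum the inequality
$$\frac{\|g_t\|^2}{N(v_t+\lambda^2)}\le1-\frac{\beta_2(v_{t-1}+\lambda^2)}{v_t+\lambda^2}\le\log\frac{v_t+\lambda^2}{v_{t-1}+\lambda^2}+\frac2N .\qquad∎$$

**Proof of Proposition 4.2.** Let $y_t=\|\xi_t\|^2/((64S)^2N)$, so that $\nu_t=\beta_2\nu_{t-1}+y_t$. Then $1+\nu_t\le(1+\beta_2\nu_{t-1})(1+y_t)$, and hence
$$\log(1+\nu_t)\le\log(1+\nu_{t-1})-\frac{\mathbf 1\{\nu_{t-1}\ge1\}}{2N}+\log(1+y_t). \tag{12}$$
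By subadditivity and the choice of $S$, we have $\mathbb E[(1+y_t)^{p/2}\mid\mathcal F_{t-1}]\le1+1/(64N)$. Apply Markov's inequality to the product of these factors. With probability at least $1-e^{-u}$,
$$\sum_{t\le T}\log(1+y_t)\le\frac2p\Big(\frac T{64N}+u\Big)\le\frac T{16N}.$$
Summing (12) gives the first claim. It also shows that at most $T/8+1\le T/4$ indices have $\nu_t\ge1$. ∎

**Proof of Proposition 4.3.** For this proof only, continue the recursions for $m_t$ and $x_t$ after time $n$ with $g_t=0$ and $\gamma_t=\gamma_n$. The iterates then converge to a point $x_\infty$, and Proposition 4.1(a) remains valid. Define
$$w_t=K^{-1}\sum_{j\ge0}\beta_1^j\gamma_{t+j},\qquad t\le n .$$
The term $j=0$ gives $w_t\ge\gamma_t/K$, and Proposition 4.1(a) gives $w_t\le4K\gamma_t$.

Fix $j$, and bound $|\gamma_{t+j}-\pi_t|$ by the variation of the sequence $\pi_1,\gamma_1,\dots,\pi_n,\gamma_n$ between $\pi_t$ and $\gamma_{\min\{t+j,n\}}$. As $t$ varies, each increment is counted at most $j+1$ times. Thus
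$$\sum_{t\le n}|w_t-\pi_t|\le2U_nK^{-1}\sum_{j\ge0}(j+1)\beta_1^j=2KU_n .$$

Let $Z=\sum_{t\ge1}\gamma_t^2\|m_t\|^2$. Jensen's inequality gives $\|m_t\|^2\le K^{-1}\sum_{j\le t}\beta_1^{t-j}\|g_j\|^2$, so $Z\le4KQ_n$ by Proposition 4.1(a).

Unroll the momentum recursion and use $\|h_{j+1}-h_j\|\le L\gamma_j\|m_j\|$:
$$\langle h_t,m_t\rangle\ge K^{-1}\sum_{j\le t}\beta_1^{t-j}\langle h_j,g_j\rangle-L\sum_{j<t}\beta_1^{t-j}\gamma_j\|m_j\|^2 .$$
Insert this into $\Phi(x_{t+1})\le\Phi(x_t)-\gamma_t\langle h_t,m_t\rangle+\frac L2\gamma_t^2\|m_t\|^2$ and sum over all $t$:
$$\Phi(x_\infty)-\inf\Phi+\sum_{t\le n}w_t\langle h_t,g_t\rangle\le\Delta+LZ\Big(\tfrac12+\sum_{j\ge1}\beta_1^j\Lambda_j\Big)\le\Delta+16K^3LQ_n .$$
Finally, $\|x_\infty-x_{n+1}\|\le K\gamma_n\|m_n\|\le K\sqrt Z$, and $\|\nabla\Phi\|^2\le2L(\Phi-\inf\Phi)$. Hence
$$\frac{\|h_{n+1}\|^2}{4L}\le\Phi(x_\infty)-\inf\Phi+2K^3LQ_n .$$
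Combining the last two displays proves the claim. ∎

## B Missing Proofs of Section 5

**Proof of Corollary 5.2.** Replace both $L$ and $\Delta$ by $\max\{L,\Delta\}$, so that the learning rate in (ii) is $T^{-1/2}$. Let $\epsilon$ be a large constant $A$ times the claimed rate. For large $T$,
$$N_\epsilon=O(\epsilon^{-p/(p-1)})=O(A^{-2}T^{2/3}),$$
which gives (i). Condition (ii) holds because $N\log(eN)=o(T)$. Finally, $S^2=O(T^{(4-2p)/(3p)})$ and $\epsilon^{-4}\le A^{-4}T^{(5p-4)/(3p)}$, so $S^2\epsilon^{-4}=O(A^{-4}T)$. The remaining term in (iii) is $O(T^{2/3}\log T)$. ∎

**Proof of Corollary 5.3.** Take $N=A\epsilon^{-p/(p-1)}$ for a large constant $A$. Apply Theorem 5.1 with $\Delta$ replaced by the larger bound
$$\Delta'=\Delta+\frac{K\epsilon^3\sqrt N\log(eN)}{L\lambda},$$
and with $T=\lceil A'L\Delta'N/\epsilon^2\rceil$ for a large constant $A'$. Since $L\Delta'/\epsilon^2=L\Delta/\epsilon^2+o(N)$, condition (i) holds for small $\epsilon$. Also $S^2=O(\epsilon^2N)$, so (iii) holds.

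We have $\eta\le\epsilon/(L\sqrt N)$, so $\eta_1=\eta$ satisfies (ii) by the choice of $\Delta'$. Thus $T=O(N\epsilon^{-2}+\epsilon N^{3/2}\log N)$. Rescaling $\epsilon$ by a constant finishes the proof. ∎

**Proof of Corollary 5.5.** (a) Use batches of size
$$b=\max\big\{1,\lceil(2\sigma N^{1/p-1/2}/G)^{p/(p-1)}\rceil\big\}.$$
By (3), the batch noise level $\sigma_b$ satisfies $\sigma_bN^{1/p-1/2}\le G$. So Theorem 5.4 applies with $S=3G$. The number of samples is $bT=bN\cdot(T/N)$, and $bN\le N+(2\sigma\sqrt N/G)^{p/(p-1)}$.

(b) Each of $G$, $\lambda$ and $\sigma N^{1/p-1/2}$ is at most $\epsilon\sqrt N/6$. Apply Theorem 5.4 with $S=\epsilon\sqrt N/2$ and $\chi=3$. ∎

## C Missing Proofs of Section 6

**Proof of Theorem 6.1.** Put $a=2\epsilon$, $\ell=\Delta/(2a)$ and $x_1=0$. Let $F'$ equal $a$ on $[-\ell,\infty)$, equal $0$ on $(-\infty,-\ell-a/L]$, and be affine in between. The initial gap is $a\ell+a^2/(2L)\le\Delta$.

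Suppose $x\ge0$, and $y$ has mean $x$ and variance $s^2$. Chebyshev's inequality gives $\mathbb EF'(y)\ge a(1-s^2/\ell^2)$. Hence $\|\nabla F(x)\|^{[\rho]}\ge a$ whenever $\rho\ge a/\ell^2=32\epsilon^3/\Delta^2$. It remains to show that the iterates stay nonnegative. For this we may run Adam on the linear function $ax$, since the two runs agree until an iterate is negative.

Let $I_t$ be i.i.d. Bernoulli$(q)$, and put $\xi_t=(2a/q)(I_t-q)$. Then $\mathbb E|\xi_t|^p\le2q(2a/q)^p\le\sigma^p$. The stochastic gradient is $-a$ if $I_t=0$, and $2a/q-a>0$ otherwise.

*Part 1. Adam first moves uphill.* Let $n=\lfloor1/(10q)\rfloor\ge\max\{40,1/(20q)\}$. With probability at least $9/10$, we have $I_1=\dots=I_n=0$. With probability at least $1-4/n\ge9/10$, we have $\sum_{t\le n}\kappa_t\ge n/2$. When both hold, the first $n$ steps go to the right and
$$x_{n+1}\ge X:=\frac{\eta_1a}{40q(a+\lambda)} .$$

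*Part 2. It returns slowly.* Fix $t$. Let $P_j\propto\beta_1^{t-j}$ and $R_j\propto\beta_2^{t-j}$ be probability weights on $\{1,\dots,t\}$. Put $A=\sum_jP_jI_j$ and $V=\sum_jR_jI_j$. Dropping the gradients equal to $-a$ from Adam's numerator and denominator gives $(-z_t)_+\le\eta A/\sqrt V$, with the convention $0/0=0$.

Let $e_j=\mathbb E[I_j/V]$. For $j<l$, write $V_0=V-R_jI_j-R_lI_l$. Then
$$e_j-e_l=q(1-q)\,\mathbb E\Big[\frac1{R_j+V_0}-\frac1{R_l+V_0}\Big]\ge0 .$$
So $e_j$ is nonincreasing in $j$. The ratio $P_j/R_j$ is nondecreasing, because $\beta_1\le\beta_2$. Chebyshev's sum inequality gives
$$\mathbb E[A/V]=\sum_jP_je_j\le\sum_jR_je_j\le1 .$$
By Cauchy–Schwarz, $\mathbb E[A/\sqrt V]\le\sqrt{\mathbb EA\cdot\mathbb E[A/V]}\le\sqrt q$.

The expected total movement to the left in $T$ steps is therefore at most $\eta T\sqrt q\le X/10$. With probability at least $9/10$, this movement is less than $X$. A union bound with Part 1 completes the proof. ∎

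**Proof of Theorem 6.2.** Put $D=\Delta/3$, $\ell=8\sqrt{D/L}$ and $a=4\epsilon^2\ell/D$. The hypothesis gives $a\le\epsilon\le D/(4\ell)$.

*Part 1. The objective.* Let $\varphi$ equal $j$ on $[j,j+\frac12]$ for every integer $j$. Join these pieces by two quadratics, so that $|\varphi'|\le4$ and $\varphi'$ is $16$-Lipschitz. Let $\psi(0)=0$ and $\psi'(s)=\min\{1,(s+3)_+\}$. Start from the origin, and define
$$E(y,y')=\frac{\epsilon y-ay'}D+\varphi(y'/\ell),\qquad F=D\,\psi(E).$$
The initial gap is $5D/2\le\Delta$. Since $\|\nabla E\|\le5/\ell$, the gradient of $F$ is Lipschitz with constant $41D/\ell^2\le L$. On the set
$$\mathcal G=\{E\ge-2,\ \ y'/\ell\in\mathbb Z+[0,\tfrac12]\}$$
we have $\nabla F=(\epsilon,-a)$, whose norm exceeds $\epsilon$.

*Part 2. The oracle.* Put $s_t=a\gamma_t/\ell$. If $x_t\notin\mathcal G$ or $s_t\le1/(2T)$, return the exact gradient. Otherwise return $(\epsilon,-aj_t/s_t)$, where $j_t$ is the unbiased random rounding of $s_t$ to an adjacent integer. Since $\mathbb E|j_t-s_t|^p\le\mathbb E|j_t-s_t|\le2s_t$, the conditional $p$-th moment of the noise is at most
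$$2a^ps_t^{1-p}\le(2a)^pT^{p-1}\le\sigma^p .$$
The last step uses $2a\le111\epsilon^2/\sqrt{L\Delta}$.

*Part 3. The iterates stay in $\mathcal G$.* Consider the steps taken from points of $\mathcal G$, up to the first exit. Exact steps increase $y'/\ell$ by at most $\frac12$ in total, and rounded steps change it by integers. So the condition on $y'$ is preserved.

An exact step lowers $E$ by at most $s_t/2$, for a total of at most $\frac14$. A rounded step changes $E$ by at least $\frac34(j_t-s_t/3)$. Moreover,
$$\mathbb E[e^{-j_t}\mid\mathcal F_{t-1}]\le e^{-(1-1/e)s_t}\le e^{-s_t/3}.$$
Thus $\exp\sum(s_t/3-j_t)$, with the sum over rounded steps, is a supermartingale. By Ville's inequality it stays below $e^{7/3}$ with probability at least $1-e^{-7/3}>9/10$. On that event $E\ge-\frac14-\frac74=-2$ throughout, so $x_t\in\mathcal G$ for all $t\le T$. ∎
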